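# Nearly Sharp Error Bounds for Dimensionality Reduction of Probabilistic Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

DRPR learns an embedding whose soft clustering scores reproduce the predictions of a teacher. Its known error bound is of order $1/(\pi_{\min}\sqrt n)$, where $\pi_{\min}$ is the smallest cluster prior, and it requires exact priors and supremum-norm covering numbers. We show that the error is instead governed by $\Lambda=\min\{1/\pi_{\min},e^{D^2}\}$, where $D$ is the diameter of the embedding space, and that the number of clusters otherwise enters only at order $1/n$. Our bound allows estimated priors and empirical $L_p$ covering numbers for every $p\ge2$. Lower bounds show that it gives the worst-case error of DRPR up to a power of $\log\Lambda$, and that its terms of order $n^{-1/2}$ are minimax optimal in the same sense.

## 1 Introduction

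The probability scores of a classifier describe how it relates its categories to each other. *Dimensionality Reduction of Probabilistic Representations* (DRPR), due to Law et al. (2019), turns these scores into an embedding. Each of $k$ categories is represented by a weighted mean of the embedded examples, and a softmax over the distances to these centres is fitted to the scores. Since the centres are computed from the training sample, the objective is not an average of independent losses.

Theorem 1 of Law et al. (2019) bounds the excess discrepancy of the learned embedding. For embeddings into $[-L,L]^d$, their bound contains the term

$$\frac{Ld^{3/2}\mathcal J(2L)+L^2d\sqrt{\log(k/\delta)}}{\pi_{\min}\sqrt n},\tag{1}$$

where $\mathcal J$ is a supremum-norm entropy integral. Even with balanced clusters, this requires $n\gg k^2$. The authors ask whether the dependence on $\pi_{\min}$ and $k$ can be improved, and whether an empirical $L_p$ norm can replace the supremum norm. We answer both questions.

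**Proposed approach:** We linearize the normalizer of the softmax in the empirical centres and priors. The linear part is an empirical process with weights bounded by $\Lambda$. The remainder is large only on badly estimated clusters. We control these clusters together, through a thresholded and self-normalized statistic that is convex and can therefore be symmetrized.

**Contributions:** (1) We prove an error bound that stays finite as $\pi_{\min}\to0$, and in which $k$ is replaced by a $\chi^2$-information of the teacher. (2) The bound holds with empirical $L_p$ covering numbers, and with exact or estimated priors. (3) We prove lower bounds that match it up to a power of $\log\Lambda$.

## 2 The Estimation Error of DRPR

Section 2.1 describes the estimator and our assumptions. Section 2.2 states the results, which are proved in Appendix A.

### 2.1 The learning problem

**Student and discrepancy:** Let $\phi=(\phi_1,\dots,\phi_k)$ be the teacher, $\nu$ a distribution on $\mathcal X$, and $\mathcal G$ a class of maps $\mathcal X\to\mathbb R^d$. Write $Pf=\int f\,d\nu$ and $P_mf=\frac1m\sum_{i\le m}f(X_i)$. The priors and centres are

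$$\pi_c=P\phi_c,\quad \mu_c(g)=\frac{P(\phi_cg)}{\pi_c},\qquad \hat\pi_c=P_n\phi_c,\quad \hat\mu_c(g)=\frac{P_n(\phi_cg)}{\hat\pi_c}.$$

The population and empirical students are the distributions on $\{1,\dots,k\}$ given by

$$\psi_g(x;c)\propto\pi_ce^{-\|g(x)-\mu_c(g)\|^2},\qquad \hat\psi_g(x;c)\propto\rho_ce^{-\|g(x)-\hat\mu_c(g)\|^2}.$$

The theorem of Law et al. takes $\rho=\pi$, while their algorithm uses $\rho=\hat\pi$. All our results hold for both choices. DRPR returns

$$\hat g\in\operatorname*{argmin}_{g\in\mathcal G}P_n\mathsf{KL}(\phi\|\hat\psi_g).$$

With $\Delta(g)=P\,\mathsf{KL}(\phi\|\psi_g)$, the excess discrepancy is $\mathcal E(g)=\Delta(g)-\inf_{\mathcal G}\Delta$. As usual, we take the minimizer to exist and all suprema to be measurable.

**Assumption A1 (Samples)** $X_1,X_2,\dots$ are i.i.d. with law $\nu$, and the learner sees the first $n$.

**Assumption A2 (Bounded Range)** Every $g\in\mathcal G$ takes values in a fixed closed convex set $K$ of diameter at most $D>0$.

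For the cube $[-L,L]^d$ we have $D=2L\sqrt d$. If $\hat\pi_c=0$, then $\hat\mu_c(g)$ may be any point of $K$.

**Assumption A3 (Teacher)** Each $\phi(x)$ is a probability vector, and $\pi_{\min}=\min_c\pi_c>0$.

We define the effective number of clusters as

$$\kappa=\sum_c\frac{P\phi_c^2}{\pi_c}\in[1,k].$$

Then $\kappa-1$ is the $\chi^2$-information between $X$ and a label drawn from $\phi(X)$. One-hot teachers have $\kappa=k$. A soft teacher with $\phi_c\le R\pi_c$ has $\kappa\le R$, however large $k$ is.

**Complexity:** For a pseudometric $\mathsf d$ on $\mathcal G$, let $\mathcal N(u,\mathsf d)$ be the least number of sets of diameter at most $2u$ that cover $\mathcal G$. It is at most the usual covering number by balls of radius $u$. Put

$$\mathcal J_\eta(\mathsf d)=\eta\sqrt n+\int_\eta^\infty\sqrt{\log\mathcal N(u,\mathsf d)}\,du .$$

For a measure $Q$, let $\|g\|_{p,Q}=(Q\|g\|^p)^{1/p}$, with the usual meaning for $p=\infty$. For a random variable, let $\|W\|_{(t)}=(\mathbb E|W|^t)^{1/t}$. Fix $p\in[2,\infty]$, $\delta\in(0,1)$ and $\eta\ge0$, and set

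$$t=\log(e/\delta),\qquad \hat J_m=\mathcal J_\eta(\|\cdot\|_{p,P_m}),\qquad J=\sup_{m\ge n}\|\hat J_m\|_{(2t)}.$$

With $\eta=0$, $J$ is at most the supremum-norm entropy integral. A positive $\eta$ accommodates larger classes. For example, the empirical $L_2$ entropy bounds of Bartlett et al. (2017) for neural networks have the form $(A/u)^2$, and $\eta=D/\sqrt n$ then gives $J\le D+A\log n$.

### 2.2 Upper and lower bounds

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants only. Define

$$\Lambda=\min\{1/\pi_{\min},\,e^{D^2}\},\qquad\Lambda'=\min\{1/\pi_{\min},\,\kappa e^{D^2}\},$$

$$\varepsilon_1=\frac{\Lambda^{1/2+1/p}J}{D\sqrt n}+\sqrt{\frac{\Lambda t}{n}},\qquad \varepsilon=\varepsilon_1+\frac{\Lambda'}n .$$

**Theorem 1.** *Under Assumptions A1–A3, both of the following hold with probability at least $1-\delta$.*

*Part I)* $\quad\mathcal E(\hat g)\lesssim D^2(1+\log\Lambda)^3\,\varepsilon$.

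*Part II)* $\quad\mathcal E(\hat g)\lesssim D^2\varepsilon_0$, *where*

$$\varepsilon_0=\frac{J}{D\,\pi_{\min}^{1/2+1/p}\sqrt n}+\sqrt{\frac{t+\log k}{n\pi_{\min}}}.$$

To compare with (1), take $p=\infty$, $\eta=0$ and $D=2L\sqrt d$. Concavity gives $J\le\mathcal J(D)\le\sqrt d\,\mathcal J(2L)$. Part II therefore replaces $\pi_{\min}$ by $\sqrt{\pi_{\min}}$ and $d^{3/2}$ by $d$ in (1).

Part I removes $\pi_{\min}$ altogether. For fixed $D$, $J$ and $\delta$, it gives

$$\mathcal E(\hat g)\le \text{const}\cdot\big(n^{-1/2}+\kappa/n\big)$$

for all priors. Thus $n\gg\kappa$ examples suffice.

The next result shows that the exponential in $\Lambda$, the exponent $1/2+1/p$ and the term $\Lambda'/n$ are all needed. Given $k\ge2$, $\pi_0$ and $J_0$, call $(\nu,\phi,\mathcal G)$ *admissible* if $K=[0,D]$, the teacher is one-hot with at most $k$ clusters, $\pi_{\min}\ge\pi_0$, and $J\le J_0$ for $\eta=0$.

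**Theorem 2.** *There is a universal constant $C_0$ with the following property. Compute $\Lambda,\Lambda',\varepsilon_1,\varepsilon$ with $(\pi_0,k,J_0)$ in place of $(\pi_{\min},\kappa,J)$. Suppose that $\Lambda\ge C_0$, $J_0\ge C_0D\Lambda^{-1/p}$, $\delta\le1/8$ and $\varepsilon\le1$.*

*Part I) There is a finite family of admissible problems, sharing $\phi$, $\pi$ and $\mathcal G$, such that every $\mathcal G$-valued estimator $\tilde g$ satisfies*

$$\mathcal E(\tilde g)\gtrsim D^2\varepsilon_1/\log^2\Lambda$$

*with probability at least $\delta$ on one of them. If $D^2\ge2\log\Lambda$, the factor $\log^2\Lambda$ can be omitted.*

*Part II) For any rule for breaking ties, there is an admissible problem on which*

$$\mathcal E(\hat g)\gtrsim D^2\varepsilon/\log^5\Lambda$$

*with probability at least $\delta$.*

In this range, the worst-case error of DRPR is therefore $D^2\varepsilon$ up to a power of $\log\Lambda$, a factor independent of $n$. When $D^2\ge2\log(1/\pi_0)$, Part II of Theorem 1 is minimax optimal up to a constant, apart from its $\log k$ term. The examples also fit in $[-L,L]^d$, along a diagonal.

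## 3 Related Work

**DRPR:** The closest result is Theorem 1 of Law et al. (2019), and we know of no later improvement of it. Their proof separates the empirical process from the distortion caused by the centres, and bounds the distortion by the largest error of a centre. We keep the first step. Our Part II refines the second, while Part I needs a different argument. Their Proposition 4 bounds $-\sum_c\phi_c(x)\log\pi_c$ by $\log_2k$, although this cross-entropy can equal $\log(1/\pi_{\min})$. The term does not depend on $g$ and cancels in our proof.

**Many or rare classes:** For supervised contrastive losses, Hieu & Ledent (2025) obtain bounds that scale with the inverse square root of the smallest class probability. Hieu & Ledent (2026) remove this dependence by letting rare classes be estimated less accurately. Their risk is an average over tuples. In DRPR, a single rare centre can affect the normalizer at a large share of the data, and Theorem 2 shows that the resulting cost cannot be avoided.

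**Nonlinear statistics:** Maurer & Pontil (2019) bound uniform deviations of nonlinear statistics by their worst-case sensitivity to one or two observations. The empirical centre of a small cluster is very sensitive in this sense. Hu et al. (2020) show that smoothness reduces the bias caused by inner empirical means, which is also why $\kappa$ appears here at order $1/n$. Normalizing by a pooled double sample goes back to the relative deviation bounds of Vapnik and Chervonenkis (see Vapnik, 1998). The self-bounding step in our Part II follows Rudelson & Vershynin (2008).

## 4 Conclusion

We have determined the worst-case error of DRPR up to a power of $\log\Lambda$. The cost of rare clusters is real, but it stops growing once $1/\pi_{\min}$ reaches $e^{D^2}$, except in a term of order $1/n$. We have not found the exact power of the logarithm. Our lower bound for the term $\Lambda'/n$ applies to DRPR itself, and other estimators may reduce that term.

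## A Theoretical Analysis

We first prove Theorem 1, using propositions established in Sections A.1–A.3. Section A.4 proves Theorem 2.

By translation, assume $0\in K$. Put $B=1+D^2$ and $e_c=\hat\mu_c-\mu_c$, omitting the argument $g$ when it is clear. For $z\in K$, define

$$Z_g(z)=\sum_c\pi_ce^{-\|z-\mu_c\|^2},\quad \hat Z_g(z)=\sum_c\rho_ce^{-\|z-\hat\mu_c\|^2},\quad \omega_c(g,z)=\frac{e^{-\|z-\mu_c\|^2}}{Z_g(z)}.$$

Both normalizers lie in $[e^{-D^2},1]$. Hence

$$\sum_c\pi_c\omega_c=1,\qquad \omega_c\le\Lambda,\qquad |\log\omega_c|\le D^2.$$

We also use the elementary inequalities

$$|\log x|\le B|x-1|\ \ (x\ge e^{-D^2}),\qquad |x-x'|\le(x+x')\,|\log(x/x')|\ \ (x,x'>0).\tag{2}$$

**Residuals:** Let $\bar g=(g/D,1)$, so that $\|\bar g\|\le\sqrt2$. For $a>0$, define

$$S_c(g)=(P_n-P)(\phi_c\bar g),\quad w_c=2\pi_c+\hat\pi_c,\quad u_c=\frac{\|S_c\|}{w_c},\quad T_a(g)=\sum_cw_c(u_c-a)_+^2 .$$

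We have $\hat\pi_ce_c=(P_n-P)[\phi_c(g-\mu_c)]$ and $\pi_ce_c=(P_n-P)[\phi_c(g-\hat\mu_c)]$, where $\hat\mu_c$ is held fixed in the integral. Consequently,

$$|\hat\pi_c-\pi_c|\le\|S_c\|,\qquad \max\{\pi_c,\hat\pi_c\}\|e_c\|\le\sqrt2D\|S_c\|,\qquad\|e_c\|\le5Du_c.\tag{3}$$

Let $\Xi=\sum_c(\hat\pi_c-2\pi_c)_+$. Set $\iota=1$ for estimated priors and $\iota=0$ for exact priors. The linear part of $\hat Z_g/Z_g-1$ is

$$\mathrm{Lin}_g(z)=\sum_c\omega_c(g,z)\big[\iota(\hat\pi_c-\pi_c)+2\hat\pi_c\langle z-\mu_c,e_c\rangle\big].$$

*Proof of Theorem 1.* Define

$$\ell_g=\sum_c\phi_c\|g-\mu_c\|^2+\log Z_g\circ g,\qquad F(g)=P\ell_g,$$

$$\hat F(g)=P_n\Big[\sum_c\phi_c\|g-\hat\mu_c\|^2+\log\hat Z_g\circ g\Big].$$

The population and empirical discrepancies differ from $F$ and $\hat F$ by finite terms independent of $g$. So $\mathcal E(\hat g)\le2U$, where $U=\sup_g|\hat F(g)-F(g)|\le2D^2$. Markov's inequality gives $\mathbb P(U>e\|U\|_{(t)})\le\delta$, and it suffices to prove both bounds for $\|U\|_{(t)}$. Expanding the squares gives

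$$\hat F(g)-F(g)=(P_n-P)\ell_g-\sum_c\hat\pi_c\|e_c\|^2+P_n\Big[\log\frac{\hat Z_g}{Z_g}\circ g\Big].\tag{4}$$

**Upper Bounding $U$ in Part II.** We may assume $\varepsilon_0\le1$. Let $Y=\max_c\sup_g\|S_c(g)\|/\pi_c$, which is bounded. With independent uniform signs $\sigma_i$, symmetrization gives

$$\|Y\|_{(t)}\le2\Big\|\max_c\sup_g\frac1{n\pi_c}\Big\|\sum_i\sigma_i\phi_c(X_i)\bar g(X_i)\Big\|\Big\|_{(t)}.$$

Hölder's inequality gives $P_n(\phi_c^2\|g-h\|^2)\le\hat\pi_c^{1-2/p}\|g-h\|_{p,P_n}^2$. Also $P_n\|\phi_c\bar g\|^2\le2\hat\pi_c$ and $\hat\pi_c\le(1+Y)\pi_c$. Condition on the sample, apply Lemma 8 to each $c$, and take a union bound. The conditional $L_t$ norm of the maximum is then $O(\sqrt{1+Y}\,\hat\varepsilon_0)$, where $\hat\varepsilon_0$ is $\varepsilon_0$ with $\hat J_n$ in place of $J$. By Cauchy–Schwarz,

$$\|Y\|_{(t)}\lesssim(1+\|Y\|_{(t)})^{1/2}\varepsilon_0,$$

and so $\|Y\|_{(t)}\lesssim\varepsilon_0$.

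Since $\Xi\le Y$ and $\varepsilon_1\le\varepsilon_0$, Proposition 6 shows that the first term of (4) contributes $O(D^2\varepsilon_0)$. By (3), $\|e_c\|\le\min\{D,\sqrt2DY\}$, so the second term is $O(D^2Y)$. For the third,

$$\Big|\log\frac{\hat Z_g(z)}{Z_g(z)}\Big|\le2D\max_c\|e_c\|+\Big|\log\sum_c\rho_c\omega_c\Big|.$$

Here $\sum_c\rho_c\omega_c-1=\iota\sum_c(\hat\pi_c-\pi_c)(\omega_c-1)$, and (2) gives $\sum_c\pi_c|\omega_c-1|\le2\min\{1,D^2\}$. The last logarithm is thus at most $2BY\min\{1,D^2\}\le4D^2Y$ in absolute value. This proves

$$\|U\|_{(t)}\lesssim D^2\varepsilon_0.\tag{5}$$

**Upper Bounding $U$ in Part I.** If $\Lambda=1/\pi_{\min}$, then $k\le\Lambda$ and $\varepsilon_0\le\sqrt{1+\log\Lambda}\,\varepsilon_1$, so (5) suffices.

Otherwise $\Lambda=e^{D^2}$ and $B=1+\log\Lambda$. Since $U\le2D^2$, we may assume $\varepsilon\le1/(12800B^3)$. Choose $a^2=32B\varepsilon$, so that $a\le1/(20B)$. Proposition 7 gives

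$$\Lambda\big\|\sup_gT_a(g)\big\|_{(t)}\lesssim B\varepsilon+\frac{\Lambda\kappa}ne^{-Bn\varepsilon\pi_{\min}}\lesssim B\varepsilon.\tag{6}$$

The last step is immediate if $\Lambda'=\kappa\Lambda$. If $\Lambda'=1/\pi_{\min}$, it follows from $n\varepsilon\pi_{\min}\ge1$, $\Lambda e^{-B}\le1$ and $\kappa\le k\le\Lambda'$.

Proposition 5 and (6) give $\Lambda\|\Xi\|_{(t)}\lesssim B\varepsilon$. By Propositions 6 and 5, the first two terms of (4) contribute $O(BD^2\varepsilon)$. By (2) and Proposition 5, the absolute value of the third is at most a constant times

$$B\|\mathrm{Lin}_g\circ g\|_{2,P_n}+BD^2\big(Ba^2+\Lambda T_a(g)\big).$$

By Proposition 6 and (6), the supremum of this expression has $L_t$ norm $O(B^3D^2\varepsilon)$. $\square$

### A.1 Some technical tools

We first show that the normalizer is Lipschitz in the embedding.

**Proposition 3.** *For $g,h\in\mathcal G$ and $z,z'\in K$,*

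$$\Big(\sum_c\pi_c\|\mu_c(g)-\mu_c(h)\|^p\Big)^{1/p}\le\|g-h\|_{p,\nu},$$

$$|\log Z_g(z)-\log Z_h(z')|\le2D\big(\|z-z'\|+\Lambda^{1/p}\|g-h\|_{p,\nu}\big).$$

*Proof.* The first claim is Jensen's inequality for each measure $\phi_c\,d\nu/\pi_c$. For the second, Jensen's inequality for the probability vector $\pi_c\omega_c(g,z)$ gives

$$\log\frac{Z_g(z)}{Z_h(z')}\le\sum_c\pi_c\omega_c\big(\|z'-\mu_c(h)\|^2-\|z-\mu_c(g)\|^2\big)\le2D\Big(\|z-z'\|+\sum_c\pi_c\omega_c\|\mu_c(g)-\mu_c(h)\|\Big).$$

Bound the last average by the corresponding $p$-th power mean, and use $\omega_c\le\Lambda$ and the first claim. Then exchange $(g,z)$ and $(h,z')$. $\square$

The population norm in these estimates needs no separate entropy assumption.

**Lemma 4.** *If $\mathsf d(g,h)=\|g-h\|_{p,P_{2n}}+\|g-h\|_{p,\nu}$, then $\mathcal J_{3\eta}(\mathsf d)\le3(\hat J_{2n}+J)$.*

*Proof.* Take finitely many functions that are pairwise more than $2u$ apart in $\|\cdot\|_{p,\nu}$. By the strong law, they are almost surely so in $\|\cdot\|_{p,P_m}$ for all large $m$. This includes $p=\infty$. Comparing packings with coverings gives, almost surely,

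$$\mathcal N(2u,\|\cdot\|_{p,\nu})\le\liminf_m\mathcal N(u,\|\cdot\|_{p,P_m}).$$

By Fatou's lemma, $\int_\eta^\infty\sqrt{\log\mathcal N(2u,\|\cdot\|_{p,\nu})}\,du\le J$. Intersecting two covers gives $\mathcal N(3u,\mathsf d)\le\mathcal N(u,\|\cdot\|_{p,P_{2n}})\,\mathcal N(2u,\|\cdot\|_{p,\nu})$, and the claim follows by integration. $\square$

The next estimate is deterministic. It reduces all nonlinear terms to $T_a$.

**Proposition 5.** *Let $0<a\le1/(20B)$. For all $g\in\mathcal G$ and $z\in K$,*

$$\Big|\frac{\hat Z_g(z)}{Z_g(z)}-1-\mathrm{Lin}_g(z)\Big|\lesssim D^2\big(Ba^2+e^{D^2}T_a(g)\big).$$

*Moreover, $\sum_c\hat\pi_c\|e_c\|^2\lesssim D^2(a^2+T_a(g))$ and $\Xi\lesssim T_a(g)$.*

*Proof.* We have $\sum_cw_c=3$ and

$$\sum_{c:\,u_c>2a}w_cu_c^2\le4T_a(g).\tag{7}$$

With (3), this gives the second claim. If $\hat\pi_c>2\pi_c$, then $u_c>1/4>2a$, so (7) also gives the third.

For the first claim, write $\gamma_c=e^{-\|z-\mu_c\|^2}$ and $\hat\gamma_c=e^{-\|z-\hat\mu_c\|^2}$. The quantity to be bounded is $|\sum_cr_c|/Z_g(z)$, where

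$$r_c=\rho_c\big(\hat\gamma_c-\gamma_c-2\gamma_c\langle z-\mu_c,e_c\rangle\big)+2(\rho_c-\hat\pi_c)\gamma_c\langle z-\mu_c,e_c\rangle.$$

By (3), the second summand is at most $10D^2\gamma_cw_cu_c^2$ in absolute value. The Hessian of $v\mapsto e^{-\|v\|^2}$ has operator norm at most 2, so the first is at most $w_c\|e_c\|^2$ in absolute value. Hence $|r_c|\lesssim D^2w_cu_c^2$. By (7), the clusters with $u_c>2a$ contribute $O(D^2e^{D^2}T_a(g))$.

Now let $u_c\le2a$. Then

$$x=\log(\hat\gamma_c/\gamma_c)=2\langle z-\mu_c,e_c\rangle-\|e_c\|^2$$

satisfies $|x|\le2D\|e_c\|\le1$. From $|e^x-1-x|\le x^2$ we get $|r_c|\lesssim BD^2\gamma_cw_ca^2$. Also $w_c\le3\pi_c+w_cu_c$, so $w_c\le4\pi_c$. These clusters therefore contribute $O(BD^2a^2)$. $\square$

### A.2 Controlling the linear terms

In this section and the next, $X_i'=X_{n+i}$ for $i\le n$ is a second sample with empirical measure $P_n'$. We put $Q=P_n+P_n'=2P_{2n}$. Exchanging $X_i$ and $X_i'$ leaves $Q$ unchanged.

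**Proposition 6.** *We have*

$$\big\|\sup_g|(P_n-P)\ell_g|\big\|_{(t)}\lesssim D^2\big(\varepsilon_1+\|\Xi\|_{(t)}\big),$$

$$\big\|\sup_g\|\mathrm{Lin}_g\circ g\|_{2,P_n}\big\|_{(t)}\lesssim BD^2\big(\varepsilon_1+\Lambda\|\Xi\|_{(t)}\big).$$

*Proof.* **A common form.** Both suprema can be written as

$$\sup_g\Big\|y\mapsto(P_n-P)\sum_c\phi_c(\cdot)f_c(g,y,\cdot)\Big\|_{2,P_n}.\tag{8}$$

For the first, take $f_c(g,y,x)=\|g(x)-\mu_c\|^2+\log Z_g(g(x))$. For the second, take

$$f_c(g,y,x)=\iota(\omega_c-1)+2\omega_c\langle g(y)-\mu_c,g(x)-\mu_c\rangle,\qquad\omega_c=\omega_c(g,g(y)).$$

The constant $-\iota$ has no effect, because $\sum_c\phi_c=1$.

Let $(\bar\omega_c,\Omega,M)$ be $(1,1,D^2)$ in the first case and $((1+\omega_c)/2,\Lambda,BD^2)$ in the second. Then $\bar\omega_c\le\Omega\le\Lambda$ and $\sum_c\pi_c\bar\omega_c=1$. For $g,h\in\mathcal G$, put

$$q_c(y,x)=\|g(x)-h(x)\|+\|\mu_c(g)-\mu_c(h)\|+\|g(y)-h(y)\|+\Lambda^{1/p}\|g-h\|_{p,\nu}.$$

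When $g$ is replaced by $h$, the squared distance and the inner product in $f_c$ change by $O(Dq_c)$. By Proposition 3, so do $\log Z_g(g(x))$ and $\log\omega_c$. With (2), this gives in both cases

$$|f_c(g,y,x)|\lesssim M\bar\omega_c(g,y),\qquad|f_c(g,y,x)-f_c(h,y,x)|\lesssim\frac MD\big(\bar\omega_c(g,y)+\bar\omega_c(h,y)\big)q_c(y,x).\tag{9}$$

We show that the $L_t$ norm of (8) is $O(M(\varepsilon_1+\Omega\|\Xi\|_{(t)}))$.

**Symmetrization and truncation.** By Jensen's inequality, this norm does not decrease when $P$ is replaced by $P_n'$. Next enlarge $\|\cdot\|_{2,P_n}$ to $\|\cdot\|_{2,Q}$. Since $Q$ is invariant under exchanges, we may then multiply the $i$-th difference by a random sign $\sigma_i$.

Let $\lambda_c=\min\{1,4\pi_c/Q\phi_c\}$, with $\lambda_c=1$ if $Q\phi_c=0$. Replacing $\phi_c$ by $\lambda_c\phi_c$ changes the signed sum, at every $y$, by at most a constant times

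$$M\Omega\sum_c(Q\phi_c-4\pi_c)_+\le M\Omega(\Xi+\Xi'),$$

where $\Xi'$ is $\Xi$ computed on the second sample. It remains to bound $\sup_g\|\sum_i\sigma_i\mathbf y_i(g)\|$ in the Hilbert space $L_2(Q)$, where

$$\mathbf y_i(g)=\frac1n\sum_c\lambda_c\big[\phi_c(X_i)f_c(g,\cdot,X_i)-\phi_c(X_i')f_c(g,\cdot,X_i')\big].$$

**Chaining.** The measure $\tilde Q(dx,c)=\lambda_c\phi_c(x)Q(dx)$ has marginals bounded by $Q$ and $4\pi$. For fixed $g$ and $y$ we thus have $\int\bar\omega\,d\tilde Q\le4$ and $\int\bar\omega^2d\tilde Q\le4\Lambda$. By Hölder's inequality, any function $b(x,c)$ satisfies

$$\int\bar\omega^2b^2\,d\tilde Q\le\Lambda\int\bar\omega b^2\,d\tilde Q\le4\Lambda^{1+2/p}\|b\|_{p,\tilde Q}^2.\tag{10}$$

Since $\sum_c\lambda_c\phi_c\le1$, Cauchy–Schwarz gives

$$\sum_i\|\mathbf y_i(g)-\mathbf y_i(h)\|^2\le\frac2n\iint|f_c(g,y,x)-f_c(h,y,x)|^2\,\tilde Q(dx,c)\,Q(dy).$$

Insert (9). For the first two summands of $q_c$, use (10) and Proposition 3. The last two do not depend on $(x,c)$, so we use $\int\bar\omega^2d\tilde Q\le4\Lambda$ and then $p\ge2$. With $\mathsf d$ as in Lemma 4, we obtain

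$$\Big(\sum_i\|\mathbf y_i(g)-\mathbf y_i(h)\|^2\Big)^{1/2}\lesssim\frac{M\Lambda^{1/2+1/p}}{D\sqrt n}\,\mathsf d(g,h).$$

In the same way, $\sum_i\|\mathbf y_i(g)\|^2\lesssim M^2\Lambda/n$. Lemma 8, applied conditionally on both samples, and Lemma 4 bound the remaining $L_t$ norm by $O(M\varepsilon_1)$. $\square$

### A.3 Controlling the large residuals

The statistic $T_a$ is multiplied by $\Lambda$ in the main proof. The threshold lets us compensate for this factor with a single net.

**Proposition 7.** *For $0<a\le1$,*

$$\big\|\sup_gT_a(g)\big\|_{(t)}\lesssim\frac1\Lambda\Big(a^2+\frac{\varepsilon_1^2}{a^2}\Big)+\frac\kappa n\,e^{-na^2\pi_{\min}/32}.$$

*Proof.* **Symmetrization.** Let $v_c=\pi_c+Q\phi_c$, and for $\sigma\in\mathbb R^n$ define

$$S_c^\sigma(g)=\frac1n\sum_i\sigma_i\big[(\phi_c\bar g)(X_i)-(\phi_c\bar g)(X_i')\big],\qquad T_a^\sigma(g)=\sum_c\frac{(\|S_c^\sigma(g)\|-av_c)_+^2}{v_c}.$$

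The map $(s,v)\mapsto(\|s\|-av)_+^2/v$ is jointly convex, being the perspective of a convex function. The pair $(S_c,w_c)$ is the conditional expectation of $(S_c^{(1,\dots,1)},v_c)$ given the first sample, and $v_c$ is invariant under exchanges. Hence, for random signs $\sigma$,

$$\big\|\sup_gT_a(g)\big\|_{(t)}\le\big\|\sup_gT_a^\sigma(g)\big\|_{(t)}.$$

**Passing to a net.** Put $u=Da\Lambda^{-1/p}/4$. If $u<2\eta$, then $J\ge u\sqrt n/2$ and $\varepsilon_1^2/(\Lambda a^2)\ge1/64$. The claim then follows from $T_a\le6$.

Otherwise, condition on both samples. There is a $2u$-net $\mathcal G_0\subset\mathcal G$ for $\|\cdot\|_{p,P_{2n}}$ with

$$\log|\mathcal G_0|\le(2\hat J_{2n}/u)^2=64\Lambda^{2/p}\hat J_{2n}^2/(Da)^2.\tag{11}$$

Let $h\in\mathcal G_0$ be within $2u$ of $g$, and put $b_c=Q(\phi_c\|g-h\|)/(Dv_c)$. Then $\|S_c^\sigma(g)-S_c^\sigma(h)\|\le v_cb_c$. For finite $p$, Jensen's inequality gives $\sum_cv_cb_c^p\le Q\|g-h\|^p/D^p\le2(a/2)^p/\Lambda$. Therefore

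$$\sum_cv_c(b_c-a/2)_+^2\le(a/2)^{2-p}\sum_cv_cb_c^p\le\frac{a^2}{2\Lambda}.$$

For $p=\infty$ the left side vanishes. In either case,

$$\sup_gT_a^\sigma(g)\le2\max_{h\in\mathcal G_0}T^\sigma_{a/2}(h)+a^2/\Lambda.\tag{12}$$

**The mean at a fixed function.** The squared norms of the summands of $S_c^\sigma(h)$ add up to at most $V_c=4Q\phi_c^2/n\le4v_c/n$. Integrating the tail bound (F1) gives $\mathbb E_\sigma(\|S_c^\sigma(h)\|-x)_+^2\le4V_ce^{-x^2/(2V_c)}$ for $x>0$. Since $v_c\ge\pi_{\min}$,

$$\mathbb E_\sigma T^\sigma_{a/2}(h)\le\frac{16\hat\kappa}ne^{-na^2\pi_{\min}/32},\qquad\hat\kappa=\sum_c\frac{Q\phi_c^2}{v_c}.\tag{13}$$

For $j\le2n$ we have $nv_c\ge\max\{n\pi_c,\phi_c(X_j)\}$. Thus

$$\hat\kappa\le\sum_{j\le2n}\sum_c\min\Big\{\frac{\phi_c(X_j)^2}{n\pi_c},\,\phi_c(X_j)\Big\}.$$

The $2n$ inner sums are independent, lie in $[0,1]$, and have total mean at most $2\kappa$. By (F3), $\|\hat\kappa\|_{(t)}\lesssim\kappa+t$.

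**Concentration.** For $\sigma\in\mathbb R^n$, Cauchy–Schwarz gives

$$\sum_c\frac{\|S_c^\sigma(h)\|^2}{v_c}\le\frac2n\sum_c\sum_i\sigma_i^2\big(\phi_c(X_i)+\phi_c(X_i')\big)=\frac4n\|\sigma\|^2.$$

So $\sigma\mapsto T^\sigma_{a/2}(h)^{1/2}$ is $2/\sqrt n$-Lipschitz. It is also convex, as the Euclidean norm of nonnegative convex functions. By (F2) and a union bound, the conditional $L_t$ norm of the maximum in (12) is at most a constant times

$$\max_h\mathbb E_\sigma T^\sigma_{a/2}(h)+\frac{\log|\mathcal G_0|+t}n.$$

Insert (11) and (13), and take the $L_t$ norm over the samples. Both $t/n$ and $\Lambda^{2/p}J^2/(D^2a^2n)$ are at most $\varepsilon_1^2/(\Lambda a^2)$, which proves the claim. $\square$

### A.4 Lower bounds

Both constructions place rare centres next to an outlying part of one large cluster. The rare clusters then supply a constant share of the normalizer at that part.

*Proof of Theorem 2.* We take $C_0$ sufficiently large throughout. This also makes $D$ large, since $D^2\ge\log\Lambda$.

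**The common geometry.** Put $r=1/\Lambda\ge\pi_0$. Let $s=D/4$ if $D^2\ge2\log\Lambda$, and $s=1$ otherwise. Then $\theta=s^2/D^2$ satisfies $1/(2\log\Lambda)\le\theta\le1/16$.

The large cluster consists of points $x_0$ and $x_1$, with masses $(1-r)\theta$ and $(1-r)(1-\theta)$. Every embedding sends $x_0$ to $0$ and $x_1$ to $D$, so the centre of this cluster is $(1-\theta)D$. The other points, called rare, have total mass $r$ and are embedded in $[0,s]$. When all rare centres equal $y$, the normalizer is

$$Z^y(z)=(1-r)e^{-(z-(1-\theta)D)^2}+re^{-(z-y)^2}.$$

Let $\psi^y(z)=re^{-(z-y)^2}/Z^y(z)$. For $y\in[0,s]$,

$$\partial_y\log Z^y(z)=2(z-y)\psi^y(z),\qquad\psi^y(0)\ge\frac1{1+e^3},\qquad\psi^y(D)\le2r.\tag{14}$$

Indeed, at $z=0$ the ratio of the first summand of $Z^y$ to the second is at most $\exp(\log\Lambda-D^2+3s^2)\le e^3$. At $z=D$ we use $D-y\ge\theta D$.

Let $\hat r_m$ be the $P_m$-mass of the rare points. A class of at most $2^V$ such embeddings has $\hat J_m\le D\hat r_m^{1/p}\sqrt V$. Since $\varepsilon\le1$, we have $t/n\le r$, and (F3) gives $\|\hat r_m\|_{(t)}\lesssim r$ for $m\ge n$. As $p\ge2$, it follows that

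$$J\le C_1D\Lambda^{-1/p}\sqrt V\tag{15}$$

for a universal $C_1\ge1$. We take $C_0\ge C_1$.

**Part I)** We use Assouad's construction. A single rare cluster consists of the points $(j,\pm1)$, $j\le V$. For $\tau\in\{\pm1\}^V$ and $0<\zeta\le1/2$, let $\nu_\tau$ give mass $r(1\pm\zeta\tau_j)/(2V)$ to $(j,\pm1)$. Let $g_\tau$ send $(j,\tau_j)$ to $s$ and $(j,-\tau_j)$ to $0$, and let $\mathcal G$ consist of these $2^V$ functions.

Under $\nu_\tau$, the conditional probability that $g_{\tau'}=s$ on the rare cluster is

$$v=\frac{1+\zeta}2-\zeta H(\tau,\tau')\in[1/4,3/4],$$

where $H$ is the fraction of coordinates that differ. Up to an additive constant, $F(g_{\tau'})$ equals

$$rs^2v(1-v)+(1-r)\big[\theta\log Z^{sv}(0)+(1-\theta)\log Z^{sv}(D)\big]+r\big[(1-v)\log Z^{sv}(0)+v\log Z^{sv}(s)\big].$$

Use (14) and $|\log Z^y(s)-\log Z^y(0)|\le2sD$. For a universal $c_0>0$, the derivative in $v$ is at most

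$$-c_0\theta s^2+O(rsD)=-D^2\big(c_0\theta^2-O(r\sqrt\theta)\big)\le-c_0\theta^2D^2/2.$$

The last step holds because $r\theta^{-3/2}\le(2\log\Lambda)^{3/2}/\Lambda$ is small. Hence

$$\mathcal E(g_{\tau'})\gtrsim\theta^2D^2\zeta\,H(\tau,\tau').\tag{16}$$

If two sign vectors differ in one coordinate, the KL divergence between their sample laws is

$$\frac{nr\zeta}V\log\frac{1+\zeta}{1-\zeta}\le\frac{3nr\zeta^2}V.$$

First take $V=\lfloor(J_0\Lambda^{1/p}/(C_1D))^2\rfloor$ and $\zeta^2=V/(6nr)$. The hypotheses give $1\le V\le nr$, and (15) gives admissibility. By (F4), for uniformly random $\tau$, every estimator has $\mathbb EH\ge e^{-1/2}/4>0.15$. So, for some $\tau$, $H\ge1/40$ with probability at least $1/8$. Here $\zeta\gtrsim\Lambda^{1/2+1/p}J_0/(D\sqrt n)$.

Next take $V=1$ and $\zeta^2=\log(1/(4\delta))/(4nr)\le1/4$. By (F4), $H=1$ with probability at least $\delta$ for some $\tau$. Here $\zeta\gtrsim\sqrt{\Lambda t/n}$.

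Choose the family with the larger $\zeta$. Then (16) gives $\mathcal E(\tilde g)\gtrsim\theta^2D^2\varepsilon_1$ with probability at least $\delta$, which proves Part I.

**Part II)** If $\Lambda=1/\pi_0$, then $\Lambda'=\Lambda$ and $\varepsilon\le2\varepsilon_1$, so Part I suffices. Let $\Lambda=e^{D^2}$, in which case $s=1$ and $\theta=D^{-2}$. For a universal $C_2\ge1$ chosen below, Part I also suffices if $\Lambda'/n<C_2D^6\varepsilon_1$. We therefore assume the opposite inequality. It implies $nr\ge\varepsilon_1^{-2}\ge D^{12}$. Define

$$k'=\min\{k-1,\lfloor r/\pi_0\rfloor,\lfloor nr/D^2\rfloor\},\qquad N=nr/k'\ge D^2,\qquad\beta=\theta/N.$$

Since $\Lambda'/n\le1$, we have $1/N\ge\Lambda'/(2nD^2)$. Consequently,

$$\beta\ge\frac{\Lambda'}{2nD^4}\ge\frac{C_2}2D^2\varepsilon_1,\qquad k'=\frac{nr}N\ge\frac{C_2}2.\tag{17}$$

*The problem.* There are $k'$ rare clusters, each consisting of two points of mass $r/(2k')$. Let $g_0$ take the values $0$ and $1/2$ on the two points of each rare cluster. Let $h_y$ equal $y\in[0,1/2]$ on all rare points.

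For each of these functions, (14) gives

$$F=\text{const}+(1-r)\theta\log Z^y(0)+O(rD^2),$$

where $y=1/4$ for $g_0$. Using (14) again, both $F(h_0)-F(g_0)$ and $F(g_0)-F(h_{1/2})$ are at least a constant times $\theta$. Also $\beta\le\theta/D^2$. By continuity, for any $c_1\in(0,1]$ there is a $y$ with

$$F(h_y)=F(g_0)-c_1\beta.$$

Take $\mathcal G=\{g_0,h_y\}$, which is admissible by (15). We show that DRPR selects $g_0$ with probability at least $0.9$, for a suitable universal $c_1$. Call an event *likely* if its probability is at least $0.99$. We use fewer than ten such events.

*Merging the rare clusters.* Let $\hat F^\circ$ and $\hat Z^\circ$ be the empirical objective and normalizer when all rare clusters are merged into one. Merging changes neither $F(g_0)$ nor $F(h_y)$. Apply (5) to each function separately, with two clusters and $\delta=1/2$. By Markov's inequality, it is likely that

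$$|\hat F^\circ(g)-F(g)|\lesssim D^2\sqrt{\Lambda/n}\le D^2\varepsilon_1\qquad(g\in\mathcal G).\tag{18}$$

By Chebyshev's inequality, it is likely that $P_n\{x_0\}\in[\theta/2,2\theta]$ and $\hat r_n\in[r/2,2r]$. The empirical centre of the large cluster is then at least $(1-4\theta)D$. Hence $\hat Z^\circ(0)\lesssim r$ and $\hat Z^\circ(D)\gtrsim1$.

Move the centre of each empty rare cluster to the merged empirical centre $\bar\mu$. All normalizers are at least $r$, so this changes $\hat F$ by at most the fraction of rare clusters that are empty. That fraction has mean at most $e^{-N}$, so it is likely at most $100e^{-N}\le100D^4e^{-D^2}\beta$. After this change, $\hat F(h_y)=\hat F^\circ(h_y)$.

*The effect of splitting on $g_0$.* With sums over the rare clusters, put

$$A=\sum_j\rho_j(\hat\mu_j-\bar\mu),\qquad W=\sum_j\rho_j(\hat\mu_j-\bar\mu)^2.$$

The function $x\mapsto e^{-x^2}$ is 1-Lipschitz. Its second derivative is at most $2$ everywhere, and at most $-1/2$ on $[-1/2,1/2]$. Expanding about $\bar\mu$ gives

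$$\hat Z(z)-\hat Z^\circ(z)\le\begin{cases}|A|-W/4,&z\in\{0,1/2\},\\ |A|+W,&z=D.\end{cases}$$

Splitting a cluster cannot increase the empirical sum of squared distances. From $\log x\le x-1$ we therefore get, for a universal $c_2>0$,

$$\hat F(g_0)-\hat F^\circ(g_0)\le\Lambda|A|-\frac{\theta W}{8\hat Z^\circ(0)}+\frac W{\hat Z^\circ(D)}\le\Lambda|A|-c_2\theta\Lambda W.\tag{19}$$

The last step uses that $\theta\Lambda$ is large.

Let $n_j$ be the number of observations in cluster $j$. Put $\xi_j=\hat\mu_j-1/4$ and $\bar\xi=\bar\mu-1/4$, setting either to zero if its cluster is empty. Given the counts, the $\xi_j$ are independent, and $4\xi_j$ is an average of $n_j$ uniform signs. A binomial variable $R$ satisfies $\mathbb E[\mathbf 1_{R>0}/R]\le2/\mathbb ER$. Hence $\bar\xi$ and $\frac1{k'}\sum_j\xi_j$ have second moments $O(1/(k'N))$, and it is likely that both are $O((k'N)^{-1/2})$.

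For estimated priors, $A=0$. For exact priors, $\Lambda|A|\le|\frac1{k'}\sum_j\xi_j|+|\bar\xi|$. Since $k'N=n/\Lambda$, we obtain $\Lambda|A|\lesssim\varepsilon_1$ in both cases.

As $N$ is large, the inequalities of Chebyshev and Markov make it likely that at least half of the counts lie in $[N/2,2N]$. Each such cluster has $\rho_j\ge r/(2k')$. By the Paley–Zygmund inequality, it has $|\xi_j|\ge1/(8\sqrt N)$ with conditional probability at least $1/12$. When $C_2$ is large, so is $k'$. It is then likely that at least $k'/48$ clusters have both properties, and the bound above gives $|\bar\xi|\le1/(16\sqrt N)$. Thus $\Lambda W\gtrsim1/N$.

*The choice made by DRPR.* Combine these estimates with (18) and (19), and restore the original empty centres. For a universal $c_3\in(0,1]$ that does not depend on $c_1$, with probability at least $0.9$,

$$\hat F(g_0)-\hat F(h_y)\le(c_1-c_3)\beta+O(D^2\varepsilon_1)+O(D^4e^{-D^2}\beta).$$

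Take $c_1=c_3/2$. By (17), the right side is negative when $C_0$ and $C_2$ are large. Then $\hat g=g_0$, and

$$\mathcal E(\hat g)=c_1\beta\gtrsim\varepsilon/D^4=D^2\varepsilon/\log^3\Lambda.\qquad\square$$

## B Auxiliary Results

We use the following standard facts, in which $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

**(F1)** (Pinelis, 1994, Theorem 3.5.) If $\mathbf y_i$ are vectors in a Hilbert space and $\sum_i\|\mathbf y_i\|^2\le V$, then $\mathbb P(\|\sum_i\sigma_i\mathbf y_i\|>x)\le2e^{-x^2/(2V)}$ for $x>0$.

**(F2)** (Boucheron et al., 2013, Theorem 6.10.) If $f:\mathbb R^n\to\mathbb R$ is convex and $b$-Lipschitz, then $\mathbb P(f(\sigma)>\mathbb Ef(\sigma)+x)\le e^{-x^2/(8b^2)}$ for $x>0$.

**(F3)** (Bernstein's inequality, integrated.) A sum $W$ of independent variables in $[0,b]$ satisfies $\|W\|_{(t)}\lesssim\mathbb EW+bt$ for $t\ge1$.

**(F4)** (Bretagnolle–Huber; see Tsybakov, 2009, Lemma 2.6.) The two error probabilities of any test between $Q_0$ and $Q_1$ add up to at least $\frac12e^{-\mathsf{KL}(Q_0\|Q_1)}$.

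We also need Dudley's inequality in the following form.

**Lemma 8.** *Let $\mathbf y_i(g)$, for $i\le n$ and $g\in\mathcal G$, be vectors in a Hilbert space. Suppose that $\sum_i\|\mathbf y_i(g)\|^2\le R^2$ and $\sum_i\|\mathbf y_i(g)-\mathbf y_i(h)\|^2\le b^2\mathsf d(g,h)^2$. For $\eta\ge0$ and $x\ge1$, with probability at least $1-e^{-x}$,*

$$\sup_g\Big\|\sum_i\sigma_i\mathbf y_i(g)\Big\|\lesssim b\,\mathcal J_\eta(\mathsf d)+R\sqrt x.$$

*Proof.* By (F1), the increments are subgaussian for a pseudometric bounded by $\min\{b\,\mathsf d,2R\}$. Theorem 3.2 of Dirksen (2015) bounds the largest increment, with the required probability, by a constant times the entropy integral plus $\sqrt x$ times the diameter. Together with (F1) at one point, this proves the case $\eta=0$.

For $\eta>0$, apply that case to a $4\eta$-net with $\mathcal N(2\eta,\mathsf d)$ elements. The part of its entropy integral below $2\eta$ is at most $2\int_\eta^{2\eta}\sqrt{\log\mathcal N(u,\mathsf d)}\,du$. By Cauchy–Schwarz, replacing $g$ by its neighbour in the net changes the sum by at most $4b\eta\sqrt n$. $\square$
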